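# Compressive Source Separation with an Uninformed Sensor: The Optimal Dependence on Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $\rho$ sparse sources can be sampled at a rate independent of the condition number $\xi$ of the mixing matrix, provided that the sensor knows this matrix and inverts it. For dense random sampling without this knowledge, the bound of Golbabaee, Arberet and Vandergheynst is larger by a factor $\xi^2$.

We determine the cost of the missing knowledge, over all linear sensors and all decoders. If the sensor knows the mixing matrix up to a relative error $\eta$, stable recovery of $k$ coefficients from $n_1$ pixels takes $\Theta(\min\{1+\eta\xi,\rho\}\,k\log(n_1/k))$ measurements. The upper bound comes from a new polynomial-time decoder. The same decoder reduces the sample complexity of sparse regression with a known covariance from linear in the condition number to its square root. For guarantees holding for all signals simultaneously, we prove that the quadratic dependence is unavoidable. For exactly sparse, noiseless sources, we remove the dependence altogether.

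## I. Introduction

A hyperspectral image records a scene in hundreds of bands, although the scene usually contains only a few materials. Its data matrix factors as $X=SH^T$. The columns of $S$ are the abundance maps of the $\rho$ materials, called sources, and the columns of $H$ are their spectra. If $k$ wavelet coefficients describe all the maps, compressed sensing suggests that about $k$ measurements should suffice, up to a logarithm.

Golbabaee, Arberet and Vandergheynst [1] studied this problem and identified its main obstacle. Different materials have similar spectra, so $H$ has a large condition number $\xi$. Their guarantee for dense random sampling needs order $\xi^2k$ measurements, up to a logarithm. Their remedy is to build the pseudoinverse of $H$ into the sensor, which requires knowing the spectra before seeing the scene.

This leaves a basic question: **is that knowledge necessary, and what does its absence cost?** Suppose the sensor knows $H$ up to a relative error $\eta\in[0,1]$, where $\eta=1$ means no knowledge. Put $\zeta=1+\eta\xi$. We prove the following.

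- Stable recovery of a given signal costs a factor of exactly $\min\{\zeta,\rho\}$, up to constants. The decoder is efficient, and the lower bound makes no computational assumption.
- Stable recovery of all signals from one draw of the sensor costs a factor $\min\{\zeta^2,\rho\}$, up to a logarithm.
- Exactly sparse sources can be recovered efficiently from $O(k\log\rho+\rho)$ noiseless measurements, for any conditioning and with no knowledge at the sensor.

The new decoder applies to every dictionary with independent columns. It therefore also solves sparse regression with any known Gaussian covariance of condition number $\kappa$ from $O(\sqrt\kappa\,k\log(d/k))$ samples in dimension $d$. To our knowledge, earlier polynomial-time bounds for general covariances and supports are linear in $\kappa$.

Section II fixes the model and Section III describes three acquisition schemes. Section IV reviews earlier bounds and states the results. Section V treats the constraints of hyperspectral imaging and blind separation. The main proofs are in the Appendix.

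## II. Background and Notation

### A. Sparse Linear Mixtures

The signal is
$$X=SH^T=\Psi\Theta H^T\in\mathbb R^{n_1\times n_2}. \tag{1}$$
Here $\Psi$ is an orthogonal $n_1\times n_1$ matrix, $\Theta\in\mathbb R^{n_1\times\rho}$, and $H\in\mathbb R^{n_2\times\rho}$ has independent columns. We identify $\Theta$ with a vector of length $d=\rho n_1$.

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are entrywise, and $\|\cdot\|$ is the operator norm. The set of $k$-sparse vectors is $\Sigma_k$. A best $k$-term approximation of $\theta$ is $\theta_k$, and
$$e_k(\theta)=k^{-1/2}\|\theta-\theta_k\|_1 .$$
As in [1], the target is the error bound
$$\|\widehat\Theta-\Theta\|_2\le C_0\,e_k(\Theta). \tag{2}$$
We fix any $C_0\ge100$. The positive constants $c,C$ may change from line to line. They depend only on $C_0$ and on subgaussian norms. Logarithms are natural.

### B. Side Information at the Sensor

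The sensor is given a nominal matrix $H_0$ and knows that $H$ belongs to
$$\mathcal H=\{H:\ \|H-H_0\|\le\eta,\quad 1/\xi\le\sigma_{\min}(H)\le\sigma_{\max}(H)\le1\}.$$
The choice $H_0=0$, $\eta=1$ gives no information beyond the conditioning.

**Definition 1.** A *scheme* consists of a random linear map $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ and a measurable decoder. The law of $\mathcal A$ may depend on $\mathcal H$ and $\Psi$. The decoder also receives $\mathcal A$, $\mathcal A(X)$ and the true $H$.

- The scheme is *stable* if, for each $H\in\mathcal H$ and each $\Theta$, (2) holds with probability at least $2/3$.
- It is *uniformly stable* if, for each $H\in\mathcal H$, with probability at least $2/3$, (2) holds for all $\Theta$.

Let $m_{\rm st}$ and $m_{\rm un}$ be the smallest values of $m$ for which such schemes exist for every $H_0$.

These are the probabilistic and uniform forms of instance optimality [13]. For an orthonormal dictionary, they require the same order of measurements.

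## III. Acquisition Schemes

### A. Dense Sampling with Partial Decorrelation

The sensor filters the channels with
$$W=\big(H_0H_0^T+(\zeta/\xi)^2I\big)^{-1/2}$$
and takes dense Gaussian measurements of $XW$. The mixing matrix becomes $WH$, and
$$\sigma_{\max}(WH)/\sigma_{\min}(WH)\le\sqrt{12}\,\zeta. \tag{3}$$

To see this, note that $\|H-H_0\|\le\zeta/\xi$ gives
$$\tfrac12HH^T\preceq W^{-2}\preceq3\big(HH^T+(\zeta/\xi)^2I\big).$$
Hence $\|WH\|^2\le2$ and $\sigma_{\min}^2(WH)\ge1/(3+3\zeta^2)\ge1/(6\zeta^2)$.

### B. Uniform Sampling through Random Filters

The sensor records $\widetilde AXF$, where $\widetilde A\in\mathbb R^{\widehat m\times n_1}$ and $F\in\mathbb R^{n_2\times\rho}$ are Gaussian. Almost surely $H^TF$ is invertible, so the decoder obtains $\widetilde A\Psi\Theta$. This is the uniform scheme of [1], with $\rho$ filters in place of $n_2$ channels.

### C. Staircase Sampling

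Draw independent standard Gaussian vectors $f_1,\dots,f_\rho\in\mathbb R^{n_2}$ and $\phi_0\in\mathbb R^{n_1}$. For $i\ge1$, let $\phi_i=(p^{\,i-1})_{p=1}^{n_1}$. The sensor records
$$\phi_i^T\Psi^TXf_j,\qquad 1\le j\le\rho,\quad 0\le i\le2\lfloor k/j\rfloor .$$
There are at most $2k(1+\log\rho)+\rho$ measurements.

## IV. Main Theoretical Analysis

### A. Earlier Bounds for Ill-Conditioned Dictionaries

Dense sampling leads to $y=AD\theta+z$ with $D=H\otimes\Psi$. Equivalently, this is sparse regression with design covariance $\Gamma=D^TD$, whose condition number is $\kappa=\xi^2$.

The analysis in [1] needs a restricted isometry of order $(1+2\xi^2)k$. Bounds for correlated designs have the same linear dependence on $\kappa$ [2]–[4]. In particular, [2] gives the sufficient condition
$$m\gtrsim\frac{\max_j\Gamma_{jj}}{\lambda_{\min}(\Gamma)}\,k\log d. \tag{4}$$
Better bounds are known for special covariances, such as those with small treewidth or few outlying eigenvalues [5], [6], and for random supports [7].

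For $\ell_1$ minimization, the factor $\xi^2$ is real. Consider
$$B(\alpha)=\frac12\begin{pmatrix}1+\alpha&1-\alpha\\1-\alpha&1+\alpha\end{pmatrix},\qquad 0<\alpha\le1. \tag{5}$$
This matrix fixes $(1,1)^T$ and multiplies $(1,-1)^T$ by $\alpha$. Take $H=B(1/\xi)$, and let $\Theta$ have $k/2$ nonzero rows, all equal to $(1,-1)$. Then $\|X\|_2=\sqrt k/\xi$.

If $2m\le n_1$, a fixed set of $2m$ atoms of the first source reproduces $m$ Gaussian measurements of $X$ with $\ell_1$ norm $O(\sqrt{mk}/\xi)$, with high probability. This is smaller than $\|\Theta\|_1=k$ when $m<c\xi^2k$. A different decoder is therefore needed.

### B. A Decoder with Square-Root Dependence

Let $D\in\mathbb R^{n\times d}$ have independent columns. Fix an integer $s\in[1,k]$, and scale $D$ so that $\|Dx\|_2\le\|x\|_2$ on $\Sigma_s$. Set
$$\chi=\frac1{\sigma_{\min}(D)},\qquad \ell=k\log\frac{ed}s,\qquad \tau=\sqrt{\ell/m},\qquad \Lambda=\sqrt{d/s}.$$
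Taking $s=k$ and $\|D\|=1$ makes $\chi$ the condition number of $D$. Taking $s=1$, with longest column of norm one, makes $\chi^2$ the ratio in (4).

Split the $m$ measurements into two halves,
$$y_i=A_iD\theta+z_i,\qquad i=1,2.$$
The entries of $\sqrt{m/2}\,A_i$ are independent, centered and subgaussian, with variance one. Define
$$N(x)=\max\{\|x\|_2,\ \|x\|_1/\sqrt k\},\qquad \mathcal B=\{x:N(x)\le1\},$$
$$v(q)=\arg\min_{v\in\mathcal B}\ \|A_1Dv-q\|_2^2+\tau^2\|v\|_2^2. \tag{6}$$

> **Algorithm 1: Debiased iterative thresholding**
>
> Given $\varepsilon\ge\|z\|_2$, start with $\widehat\theta=0$ and $R=R_0=2\chi\Lambda(\|y_1\|_2+\varepsilon)$. Stop if $R_0=0$. Otherwise repeat $T$ times:
>
> 1. *Fit:* $\widetilde\theta=\widehat\theta+R\,v\big((y_1-A_1D\widehat\theta)/R\big)$.
> 2. *Debias:* $u=\widetilde\theta+D^\dagger A_2^T(y_2-A_2D\widetilde\theta)$.
> 3. *Threshold:* if $N(u_{2k}-\widehat\theta)\le2R$, replace $\widehat\theta$ by $u_{2k}$.
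> 4. Replace $R$ by $R/2$.

**Theorem 1.** *Suppose $C\chi\ell\le m\le d$. Fix $\theta'\in\mathbb R^d$ and $z=(z_1,z_2)$. With probability at least $1-e^{-2\ell}$, simultaneously for all $\theta\in\theta'+\Sigma_k$ and all $T$, Algorithm 1 returns*
$$\|\widehat\theta-\theta\|_2\le100\,e_k(\theta)+C\chi\tau\|z\|_2+2^{-T}R_0 .$$

Taking $\theta'=0$ and $z=0$, one draw of the measurements gives geometric convergence to **every** $k$-sparse vector. Only the tail and the noise must be fixed in advance.

The fit reduces the prediction error by a factor $\tau$. Converting prediction error to coefficient error costs a factor $\chi$, which by itself would require $m\gtrsim\chi^2\ell$. Debiasing and thresholding gain a second factor $\tau$. The iteration thus contracts as soon as $\chi\tau^2$ is small.

Step 2 is the correction used in the debiased Lasso [8], [9]. Composing a nonlinear approximation with a randomized linear one appears in Heinrich [10], and repeated fitting of residuals is used in [6]. Here the two gains are made uniform over all possible iterates, so the same measurements serve at every accuracy.

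**Corollary 1.** *Consider $m\le d$ samples of a linear model with a $k$-sparse coefficient vector, covariates $\mathcal N(0,\Gamma)$ with $\Gamma\succ0$ known, and independent noise $\mathcal N(0,\nu^2)$. If*
$$m\ge C\sqrt{\frac{\max_j\Gamma_{jj}}{\lambda_{\min}(\Gamma)}}\ k\log(ed),$$
*then, with high probability, Algorithm 1 converges geometrically to an estimate with error at most*
$$C\nu\sqrt{\frac{k\log(ed)}{m\,\lambda_{\min}(\Gamma)}}.$$

This follows by taking $D$ proportional to $\Gamma^{1/2}$ and $s=1$, and conditioning on the noise.

### C. Optimal Bounds for Source Recovery

Write $L=\log(en_1/k)$.

**Theorem 2.** *Let $2\le\rho\le n_2$, $k\ge(80C_0)^2$ and $n_1\ge\rho k$. For all $\xi\ge1$ and $\eta\in[0,1]$,*
$$c\min\{\zeta,\rho\}\,kL\ \le\ m_{\rm st}\ \le\ C\min\{\zeta,\rho\}\,kL, \tag{7}$$
$$c\min\{\zeta^2,\rho\}\,k\ \le\ m_{\rm un}\ \le\ C\min\{\zeta^2,\rho\}\,kL. \tag{8}$$
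*The upper bounds are attained by the schemes of Sections III-A and III-B. Decoding takes time polynomial in the dimensions and in the number of digits of accuracy.*

Thus, for large $\rho$, the full benefit of decorrelation is guaranteed exactly when the spectra are known to accuracy $O(1/\xi)$. With no such knowledge, no linear sensor improves on the better of dense and uniform sampling by more than a constant.

The lower bounds in Theorem 2 concern the worst mixing matrices in the class. For Gaussian sampling there is also a bound for each individual matrix.

**Theorem 3.** *Let $H$ be any mixing matrix, with condition number $\xi$. Suppose $k\ge(40C_0)^2\rho$ and $n_1\ge\xi k$. If some decoder achieves (2) from $m$ dense Gaussian measurements of $X$, with probability at least $2/3$ for each $\Theta$, then*
$$m\ge c\,\frac\xi\rho\,k\log\frac{en_1}{\xi k}.$$

For a fixed number of sources and $n_1\ge\xi^2k$, Theorem 1 is therefore optimal in order for every $H$. In particular, the exponent in $\sqrt\kappa$ cannot be improved for stable recovery.

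These obstructions come from the small coefficients of the sources. They disappear when those coefficients vanish.

**Theorem 4.** *For every $H$ with independent columns and every $k$-sparse $\Theta$, the noiseless staircase measurements determine $\Theta$ almost surely. Given $H$, decoding takes polynomially many arithmetic operations.*

### D. Conclusions on the Bounds

Table I collects the results for a sensor that knows nothing about $H$.

| Guarantee | Sufficient | Necessary for every linear sensor |
|---|---|---|
| Exact sparsity, no noise | $k\log\rho+\rho$ | $k$ (dimension count) |
| Stable | $\min\{\xi,\rho\}\,kL$ | $\min\{\xi,\rho\}\,kL$ |
| Uniformly stable | $\min\{\xi^2,\rho\}\,kL$ | $\min\{\xi^2,\rho\}\,k$ |

*Table I. Orders of the number of measurements. The upper bound in the last row is essentially that of [1]. A sensor that knows $H$ needs order $kL$ for either stable guarantee.*

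## V. Applications in Hyperspectral Imaging

### A. Physical Constraints

Physical spectra are nonnegative, and each row of $S$ lies in the probability simplex. These constraints do not remove the cost of conditioning.

**Corollary 2.** *Suppose $k\ge\rho$ and $\Psi$ has a constant column. The lower bounds of Theorem 2 remain true if (2) is required only for nonnegative $H$ and for $S$ with rows in the simplex.*

The proof is at the end of Appendix C.

### B. Blind Separation

Recovering the mixing matrix together with the sources was left open in [1]. Our sensors do not use $H$, so it can be learned after acquisition. Call a pixel *pure* if it contains a single material, as in vertex-based unmixing [19].

**Corollary 3.** *Suppose $\Theta$ is $k$-sparse, the rows of $S$ lie in the simplex, and each material is pure on at least a fraction $\alpha$ of the pixels. With probability at least $1-\delta$, both $S$ and $H$ can be recovered exactly, up to relabeling, from at most*
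$$2k(1+\log\rho)+\rho+n_2\lceil\alpha^{-1}\log(\rho/\delta)\rceil$$
*nonadaptive noiseless measurements. The decoder is efficient and the bound does not involve $\xi$.*

*Proof.* Take the staircase measurements, and observe $\lceil\alpha^{-1}\log(\rho/\delta)\rceil$ random pixels in all bands. By a union bound, these include a pure pixel of every material with probability at least $1-\delta$. The vertices of the convex hull of the observed spectra are then exactly the columns of $H$. Find them by linear programming and apply Theorem 4. ∎

For comparison, the method of [20] needs no pure pixels but uses $\rho$ times the joint support size, up to a logarithm. The near-optimal count in [21] concerns global minimizers of a nonconvex functional.

## VI. Conclusion

For stable source recovery, knowing the spectra at the sensor is worth a factor $\min\{\xi,\rho\}$ in the number of measurements. The larger factor $\xi^2$ is inherent to $\ell_1$ decoding and to uniform guarantees. An efficient decoder avoids it whenever the tail of the signal does not depend on the sensor.

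Theorem 1 uses a known dictionary with independent columns, and we make no claim for redundant dictionaries or unknown covariances. The logarithmic gap in (8) also remains open.

## Appendix

### A. Proof of Theorem 1

We use two standard facts, valid for $i=1,2$.

**(F1)** [15] Let $\mathcal K$ be a symmetric set of Euclidean radius $b$ and Gaussian width $w(\mathcal K)$. With probability at least $1-2e^{-t^2}$,
$$\sup_{x\in\mathcal K}\big|\|A_ix\|_2-\|x\|_2\big|\le C\,(w(\mathcal K)+tb)/\sqrt m.$$

**(F2)** (Bernstein's and Hoeffding's inequalities [16].) For fixed $w,x,z$ and $0<t\le1$, each of the following fails with probability at most $2e^{-cmt^2}$:
$$|\langle w,(A_i^TA_i-I)x\rangle|\le t\|w\|_2\|x\|_2,\qquad |\langle A_iw,z\rangle|\le t\|w\|_2\|z\|_2.$$

The hypotheses give $\chi\ge1$ and $\tau\ge1/\Lambda$. They also make $\chi\tau^2$ smaller than any prescribed constant. Write $\|x\|_{(4k)}$ for the Euclidean norm of the $4k$ largest entries of $x$.

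**Step 1: isometry estimates.** A union of $e^{O(\ell)}$ unit balls of dimension at most $4k$ has Gaussian width $O(\sqrt\ell)$. By (F1) with $t=3\sqrt\ell$,
$$\tfrac12\|w\|_2\le\|A_iw\|_2\le2\|w\|_2\quad\text{on }\ D(\Sigma_k+\mathbb R\theta')\ \cup\ (D^\dagger)^T\Sigma_{4k}. \tag{9}$$
Splitting a vector into $\lceil d/s\rceil$ pieces in $\Sigma_s$ gives
$$\max\{\|Dx\|_2,\|A_iDx\|_2\}\le3\Lambda\|x\|_2\quad\text{for all }x. \tag{10}$$
Also, (9) gives $N(\theta)\le\Lambda\chi\|D\theta\|_2\le R_0$.

Sort the entries of $x\in\mathcal B$ by magnitude and split them into blocks of size $s$. The Euclidean norms of the blocks sum to at most $\|x\|_2+\|x\|_1/\sqrt s\le2\sqrt{k/s}$. Therefore
$$w(D\mathcal B)\le C\sqrt{k/s}\,\sqrt{s\log(ed/s)}=C\sqrt\ell.$$
Apply (F1) to the intersection of $D\mathcal B$ with the ball of radius $C'\tau$. For a large constant $C'$, the deviation is at most $C'\tau/2$. Rescaling any longer vector of $D\mathcal B$ to length $C'\tau$ yields
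$$\|Dx\|_2\le2\|A_1Dx\|_2+C'\tau N(x)\quad\text{for all }x. \tag{11}$$

**Step 2: the first gain.** Define the deterministic set
$$\mathcal P=\{(r,t):\ r\in\mathcal B\cap(\Sigma_{3k}+\mathbb R\theta'),\ \ t\in\mathbb Rz_1,\ \ \|t\|_2\le1/\tau\},$$
and put $h(r,t)=r-v(A_1Dr+t)$. Comparing the minimizer in (6) with the feasible point $r$ gives $\|A_1Dh\|_2\le2\|t\|_2+\tau$. Since $N(h)\le2$, (11) implies
$$\|Dh(r,t)\|_2\le C(\tau+\|t\|_2). \tag{12}$$

**Step 3: the second gain.** Let $G=D^\dagger(A_2^TA_2-I)D$. We claim that
$$\|Gh(r,t)\|_{(4k)}\le C\chi\tau(\tau+\|t\|_2)\quad\text{for all }(r,t)\in\mathcal P. \tag{13}$$

Put $\delta=\tau^3/\Lambda^2\ge\Lambda^{-5}$. Choose a net in $\mathcal P$ that approximates both components to Euclidean accuracy $\delta$. It can be taken of size at most
$$\binom d{3k}\left(\frac C{\tau\delta}\right)^{3k+2}\le e^{C\ell}.$$
Also choose a $1/2$-net of each coordinate unit sphere supported on $4k$ entries. These contain $e^{O(\ell)}$ vectors $a$ in total, and $\|x\|_{(4k)}\le2\max_a\langle a,x\rangle$.

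Condition on $A_1$, which fixes the function $h$. Apply (F2), with deviation $C\tau$, to every vector $w=(D^\dagger)^Ta$ and every net point $(r',t')$. Since $\|w\|_2\le\chi$, a union bound gives
$$\|Gh(r',t')\|_{(4k)}\le C\chi\tau\|Dh(r',t')\|_2,\qquad \|D^\dagger A_2^Tz_2\|_{(4k)}\le C\chi\tau\|z_2\|_2. \tag{14}$$
With large enough constants, all the events used so far hold together with probability at least $1-e^{-2\ell}$.

It remains to pass from the net to $\mathcal P$. The pair $(A_1Dv(q),\tau v(q))$ is the Euclidean projection of $(q,0)$ onto a fixed convex set. Hence $v$ is $1/\tau$-Lipschitz. By (10), a point and its net approximation satisfy
$$\|h(r,t)-h(r',t')\|_2\le5\Lambda\delta/\tau.$$
By (9) and (10),
$$\|Gx\|_{(4k)}\le9\chi\Lambda\|x\|_2\quad\text{for all }x. \tag{15}$$
Passing to the net thus costs at most $45\chi\tau^2$. Together with (12) and (14), this proves (13).

**Step 4: contraction.** Suppose $N(\theta-\widehat\theta)\le R$ and $R\ge\tau\|z\|_2$. Since $\widehat\theta\in\Sigma_{2k}$, the pair $r=(\theta-\widehat\theta)/R$, $t=z_1/R$ belongs to $\mathcal P$. Using $D^\dagger D=I$,
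$$u-\theta=R\,Gh(r,t)+D^\dagger A_2^Tz_2.$$

Let $J$ be the union of the supports of $u_{2k}$ and $\theta_{2k}$. We have $N(\theta-\theta_{2k})\le e_k(\theta)$, and $u_{2k}$ is a best $2k$-term approximation of the restriction $u_J$. Therefore
$$\|u_{2k}-\theta_{2k}\|_2\le2\|u_J-\theta_{2k}\|_2\le2\|u-\theta\|_{(4k)}+2e_k(\theta).$$
Since $N\le2\|\cdot\|_2$ on $\Sigma_{4k}$, (13) and (14) give, for a constant $C_1\ge1$,
$$N(u_{2k}-\theta)\le C_1\chi\tau^2R+C_1\chi\tau\|z\|_2+5e_k(\theta).$$

Take the constant in the theorem large enough that $C_1\chi\tau^2\le1/4$, and put
$$R_*=4C_1\chi\tau\|z\|_2+20e_k(\theta).$$
Whenever $R\ge R_*$, the new error is at most $R/2$ and the update is accepted. By induction, the error is at most $R$ up to and including the first time that $R<R_*$. All later updates together move the estimate by at most $4R_*$ in the norm $N$. The final error is therefore at most $\max\{2^{-T}R_0,5R_*\}$. ∎

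By (15), it suffices to compute $v(q)$ to Euclidean accuracy $\tau^2/\Lambda$. Each iteration thus takes polynomial time.

### B. A Direct-Sum Lemma

The following lemma says that measurements from which any one of $r$ vectors can be estimated must pay for all $r$. Its proof uses the geometric superposition of Do Ba, Indyk, Price and Woodruff [11], in an information-theoretic form related to [12].

**Lemma 1.** *Let $q\ge16$, and write $x=(x_1,\dots,x_r)$ with $x_a\in\mathbb R^{k'q}$. Let $M$ be a random matrix with $m$ rows. Suppose that for each $a$ there is a possibly randomized decoder of $(M,Mx)$ such that*
$$\Pr\{\|\widehat x_a-x_a\|_2\le\sqrt{k'}/10\}\ge2/3$$
*for every $x$ with $\max_b\|x_b\|_1\le2k'$. Then $m\ge rk'\log q/10$.*

*Proof.* Divide each $x_a$ into $k'$ blocks of length $q$. Let $x^{(0)},\dots,x^{(T-1)}$ have a single entry equal to one in each block, at independent uniform positions. Let $w$ be uniform on $[0,b]^{rk'q}$, where $b=11^{-T}/q$. All these variables are independent of $M$. Put
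$$x=\sum_{j<T}11^{-j}x^{(j)}+w .$$

Given $x^{(0)},\dots,x^{(j-1)}$, we can subtract their measurements and rescale. This gives the measurements of $x^{(j)}+g$, where each block of $g$ has $\ell_1$ norm at most $1/10$. With probability at least $2/3$, decoder $a$ therefore estimates $x_a^{(j)}$ to within $\sqrt{k'}/5$.

Guess the position in each block by the largest estimated entry. A wrong guess requires squared error at least $1/2$ in that block. The error probability, averaged over blocks, is thus at most $1/3+2/25<1/2$. The positions are independent, so Fano's inequality gives
$$I\big(x^{(j)};Mx\mid M,x^{(0)},\dots,x^{(j-1)}\big)\ge rk'\big(\tfrac12\log q-\log2\big)\ge\tfrac14rk'\log q.$$

For an upper bound, fix $M$ and delete dependent rows. Multiply on the left by the inverse of a square submatrix of full size with the largest absolute determinant. This preserves the information. By Cramer's rule, the resulting matrix has entries of magnitude at most one, and it contains an identity submatrix.

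Now $Mx$ lies in a cube of side $4rk'$. Given all the $x^{(j)}$, and the entries of $w$ outside the identity columns, $Mx$ is uniform on a cube of side $b$. Comparing differential entropies and using the chain rule gives
$$\tfrac T4\,rk'\log q\le m\log(4rk'/b)=m\big(T\log11+\log(4rk'q)\big).$$
Let $T\to\infty$ and use $4\log11<10$. ∎

### C. Proof of Theorem 2 and Corollary 2

**Upper bounds.** Since $n_1\ge\rho k$, we have $\log(ed/k)\le2L$.

Use the scheme of Section III-A, with $D$ proportional to $(WH)\otimes\Psi$, $\|D\|=1$ and $s=k$. By (3), $\chi\le\sqrt{12}\,\zeta$. Theorem 1, with $\theta'=\Theta$ and $T\to\infty$, gives a stable scheme with $C\zeta kL$ measurements. If this number exceeds $d$, take $d$ measurements and invert.

With $C\zeta^2kL$ measurements, (11) shows that every kernel vector $h$ satisfies
$$\|h\|_2\le\chi\|Dh\|_2\le N(h)/4,$$
and hence $\|h\|_2\le\|h\|_1/(4\sqrt k)$. The error $h$ of $\ell_1$ minimization also satisfies
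$$\|h\|_1\le2\sqrt k\,\big(\|h\|_2+e_k(\Theta)\big).$$
Together these give $\|h\|_2\le e_k(\Theta)$ for all $\Theta$.

Finally, use the scheme of Section III-B with $\widehat m=CkL$. With probability at least $2/3$, the normalized matrix $\widetilde A\Psi$ has restricted isometry constant $\delta_{2k}\le0.2$ [17]. The same is then true of $I_\rho\otimes\widetilde A\Psi$. Under this condition, $\ell_1$ minimization has error at most $4.2\,e_k(\Theta)$ for all $\Theta$ [14]. This scheme uses $C\rho kL$ measurements.

**One image with many explanations.** Put $\lambda=\min\{\xi,\zeta\}\ge\zeta/2$ and $k'=\lfloor k/(80C_0)^2\rfloor$.

Let $H_0$ be block diagonal with $\lfloor\rho/2\rfloor$ blocks $B(\lambda/\xi)$ from (5). Add a scalar block equal to one if $\rho$ is odd, and pad with zero rows. Let $H_a$ be obtained by replacing block $a$ with $B(1/\xi)$. Then $\|H_a-H_0\|=(\lambda-1)/\xi\le\eta$, so $H_a\in\mathcal H$.

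For $r\le\rho/2$ and $x=(x_1,\dots,x_r)$ with $x_b\in\mathbb R^{n_1}$, define $\Theta_a(x)$ as follows. Its columns $2b-1$ and $2b$ are
$$(x_b,-x_b)\ \text{ if }b\ne a,\qquad(\lambda x_a,-\lambda x_a)\ \text{ if }b=a.$$
All remaining columns are zero. The product $\Theta_a(x)H_a^T$ does not depend on $a$. Hence
$$Mx=\mathcal A\big(\Psi\Theta_a(x)H_a^T\big)$$
defines a single random matrix $M$, whose output can be decoded using any of the $H_a$.

**Lower bound in (7).** Take $r=\min\{\lfloor\rho/2\rfloor,\lfloor\lambda\rfloor\}$ and $q=\lfloor n_1/k'\rfloor\ge16n_1/k$. Restrict each $x_b$ to its first $k'q$ coordinates.

If $\|x_b\|_1\le2k'$ for all $b$, then $\|\Theta_a(x)\|_1\le8\lambda k'$. Decode with $H_a$, and divide column $2a-1$ by $\lambda$. By (2), with probability at least $2/3$ this estimates $x_a$ with error at most
$$8C_0k'/\sqrt k\le\sqrt{k'}/10.$$
Lemma 1 gives $m\ge c\min\{\zeta,\rho\}kL$.

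**Lower bound in (8).** We use a projection argument of the kind used for deterministic frequency estimation [22]. Take $r=\lfloor\rho/2\rfloor$. By averaging, some realization of the scheme satisfies (2) for all $\Theta$ and for $r'\ge2r/3$ of the matrices $H_a$. Restrict $M$ to $k'$ coordinates from each of these $r'$ groups.

Let $h$ be in the kernel of the restricted matrix, and let $a$ be one of these groups. The decoder returns zero on zero measurements, so (2) gives
$$\lambda\|h_a\|_2\le\frac{2C_0}{\sqrt k}\Big(\lambda\sqrt{k'}\,\|h_a\|_2+\sum_{b\ne a}\|h_b\|_1\Big).$$
Since $2C_0\sqrt{k'/k}\le1/40$, it follows that
$$\lambda\sqrt{k'}\,\|h_a\|_2\le\sum_{b\ne a}\|h_b\|_1. \tag{16}$$

Let $P$ be the orthogonal projector onto the row space of the restricted matrix. Some group $a$ has $\operatorname{tr}P_{aa}\le m/r'$. By averaging over signs, there is a sign vector $x$ supported on this group with $\|Px\|_2^2\le m/r'$. Then $h=x-Px$ is in the kernel.

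If $m\le r'k'/4$, we have
$$\|h_a\|_2\ge\sqrt{k'}/2,\qquad \sum_{b\ne a}\|h_b\|_1\le\sqrt{r'k'}\,\|Px\|_2\le\sqrt{k'm}.$$
Now (16) gives $m\ge\lambda^2k'/4$. In either case $m\ge k'\min\{r',\lambda^2\}/4$, as required.

**Physical constraints.** The matrices $H_a$ are nonnegative. Let $\Theta^0$ be the coefficient matrix of the sources that equal $1/\rho$ everywhere. If $\Psi$ has a constant column, $\Theta^0$ has $\rho\le k$ nonzero entries.

Every row of $\Theta_a(x)$ sums to zero, and both arguments above use a bounded set of vectors $x$. For a small fixed $\gamma>0$, the rows of $\Psi(\Theta^0+\gamma\Theta_a(x))$ therefore lie in the simplex. Moreover,
$$e_k\big(\Theta^0+\gamma\Theta_a(x)\big)\le\gamma\|\Theta_a(x)\|_1/\sqrt k.$$
Decode the measurements of this signal, subtract $\Theta^0$, and divide by $\gamma$. Both arguments then apply unchanged. ∎

### D. Proof of Theorem 3

Write $\sigma=\sigma_{\min}(H)$, and choose a unit vector $v$ with $\|Hv\|_2=\sigma$. Let $He_j$ be a longest column, so that $\|He_j\|_2\ge\xi\sigma/\sqrt\rho$. Set
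$$r=\lfloor\xi\rfloor,\qquad k'=\Big\lfloor\frac k{(40C_0)^2\rho}\Big\rfloor,\qquad q=\Big\lfloor\frac{n_1}{rk'}\Big\rfloor\ge\frac{16n_1}{\xi k}.$$

Assign the $rk'q$ coordinates of $x$ to distinct rows. Row $i$ of $\Theta_a(x)$ is $x(i)\,v^T/\sigma$ if $i$ is in group $a$, and $x(i)\,e_j^T/\|He_j\|_2$ otherwise. Unassigned rows are zero. The map $J_a:x\mapsto\Psi\Theta_a(x)H^T$ is an isometry.

Let $M$ be a standard Gaussian matrix. With an independent standard Gaussian matrix $M'$, form
$$A=MJ_a^T+M'(I-J_aJ_a^T).$$
Then $A$ is standard Gaussian and $AJ_ax=Mx$, so we may run the assumed decoder.

If $\|x_b\|_1\le2k'$ for all $b$, then $\|\Theta_a(x)\|_1\le4k'\sqrt\rho/\sigma$. With probability at least $2/3$, the entries of $\sigma\widehat\Theta v$ in group $a$ therefore estimate $x_a$ with error at most
$$4C_0k'\sqrt{\rho/k}\le\sqrt{k'}/10.$$
Lemma 1 completes the proof. ∎

### E. Proof of Theorem 4

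The decoder uses successive cancellation, on an index set like that of hyperbolic cascaded Reed–Solomon codes [18]. Almost surely, every square submatrix of $H^T[f_1,\dots,f_\rho]$ is invertible.

Suppose that $j$ sources remain unknown, starting with $j=\rho$. Subtract the contributions of the known sources. Each of the first $j$ filters was used with every mask $\phi_i$ for $0\le i\le2\lfloor k/j\rfloor$. Solving $j\times j$ systems gives these measurements separately for each unknown source.

Prony's method recovers a vector with at most $t$ nonzero entries from its first $2t$ moments, in polynomially many arithmetic operations [17]. Run it on each unknown source with $t=\lfloor k/j\rfloor$. At least one of them has at most $t$ nonzero entries, so at least one candidate is correct.

Test each candidate against its measurement by $\phi_0$. A candidate depends only on its source and on $j$. There are thus at most $\rho^2$ possible candidates, all independent of $\phi_0$, and almost surely every wrong one fails the test. Accept one that passes and continue with $j-1$. ∎

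## References

[1] M. Golbabaee, S. Arberet, and P. Vandergheynst, "Compressive source separation: Theory and methods for hyperspectral imaging," arXiv:1208.4505, 2012.

[2] G. Raskutti, M. Wainwright, and B. Yu, "Restricted eigenvalue properties for correlated Gaussian designs," *J. Mach. Learn. Res.*, vol. 11, 2010.

[3] M. Rudelson and S. Zhou, "Reconstruction from anisotropic random measurements," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] R. Kueng and D. Gross, "RIPless compressed sensing from anisotropic measurements," *Linear Algebra Appl.*, vol. 441, 2014.

[5] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "On the power of preconditioning in sparse linear regression," *FOCS*, 2021.

[6] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Feature adaptation for sparse linear regression," *NeurIPS*, 2023.

[7] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," preprint, 2025.

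[8] C.-H. Zhang and S. Zhang, "Confidence intervals for low dimensional parameters in high dimensional linear models," *J. R. Stat. Soc. B*, vol. 76, 2014.

[9] A. Javanmard and A. Montanari, "Debiasing the Lasso: Optimal sample size for Gaussian designs," *Ann. Statist.*, vol. 46, 2018.

[10] S. Heinrich, "Lower bounds for the complexity of Monte Carlo function approximation," *J. Complexity*, vol. 8, 1992.

[11] K. Do Ba, P. Indyk, E. Price, and D. Woodruff, "Lower bounds for sparse recovery," *SODA*, 2010.

[12] E. Price and D. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," *FOCS*, 2011.

[13] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

[14] E. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math.*, vol. 346, 2008.

[15] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*, Springer, 2017.

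[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[18] K. Saints and C. Heegard, "On hyperbolic cascaded Reed–Solomon codes," *AAECC-10*, 1993.

[19] J. Nascimento and J. Bioucas-Dias, "Vertex component analysis: A fast algorithm to unmix hyperspectral data," *IEEE Trans. Geosci. Remote Sens.*, vol. 43, 2005.

[20] S. Bahmani and J. Romberg, "Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements," arXiv:1506.08159, 2015.

[21] M. Fornasier, J. Maly, and V. Naumova, "Robust recovery of low-rank matrices with non-orthogonal sparse decomposition from incomplete measurements," arXiv:1801.06240, 2018.

[22] S. Ganguly, "Lower bounds on frequency estimation of data streams," *CSR*, 2008.
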